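# Ad Hoc Microphone Array Calibration: Sharp Connectivity Thresholds for Low-Rank, Cadzow and EDM Cone Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Missing distances in a microphone array can be estimated by low-rank matrix completion. Taghizadeh et al. found that the estimate improves when each iterate is projected onto the symmetric matrices with zero diagonal (the Cadzow step), and improves again when it is projected onto the cone of Euclidean distance matrices (EDMs). We ask how well connected the graph of measured distances must be for each constraint to leave only one completion.

For generic arrays in $\mathbb R^\zeta$ and non-bipartite graphs, we obtain the exact answer in every dimension. With the rank constraint alone, no vertex connectivity is sufficient. With the Cadzow constraints, the threshold is $(\zeta+1)(\zeta+2)+2$. With the EDM cone, it is $\max\{3,\zeta(\zeta+1)\}$. On a table the three thresholds are $\infty$, $14$ and $6$. For planar arrays we also characterize all graphs on which the EDM cone gives a unique completion.

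**Keywords:** microphone array calibration, Cadzow projection, EDM cone, unique matrix completion, global rigidity.

## 1. Introduction

An ad hoc array is often calibrated from some of its pairwise distances. Drineas et al. [2] recovered the others using the fact that the squared distances of points in $\mathbb R^\zeta$ form a matrix of rank at most $\zeta+2$.

Taghizadeh et al. [1] compared three completion methods. The first, MC, uses only the rank. The second, MC², also enforces symmetry, nonnegativity and a zero diagonal. The third, E-MC², projects onto the EDM cone. Their experiments rank the methods in this order of increasing accuracy, but their theorem concerns only MC. Its proof also assumes that the fraction of the pairs of $N$ microphones that are out of range is $O(\log N/N)$.

Rigidity theory gives guarantees for arbitrary patterns of measurements when the competing solutions are themselves arrays in $\mathbb R^\zeta$. Lovász and Yemini [3] proved that 6-connected graphs are rigid in the plane, and Jackson and Jordán [4] proved that they are globally rigid. Villányi [5] extended this to every dimension, with the sharp constant $\zeta(\zeta+1)$.

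Singer and Cucuringu [6] brought rigidity methods to low-rank completion. Garamvölgyi et al. [7] showed that connectivity $O(r^3)$ determines a generic rectangular matrix of rank $r$. A distance matrix is not generic in that sense, and the constraint sets of [1] contain matrices that come from no array in $\mathbb R^\zeta$. Neither line of work therefore tells us what the two projections contribute.

The goal of this paper is to measure that contribution exactly. The main case is the Cadzow set, for which we know of no earlier connectivity guarantee. Our results concern the constraint sets themselves, and make no claim about the convergence of a particular iteration.

Section 2 illustrates the ambiguities, and Section 3 formulates the problem. Section 4 develops a method for comparing two completions. Section 5 gives the guarantees, Section 6 discusses related methods, and Section 7 applies the results to calibration scenarios. Section 8 concludes, and the longer proofs are in the appendices.

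## 2. Example Use Case

Place two groups of microphones on a table and measure only the distances between the groups. Multiply the squared distances within the first group by $s>0$, and those within the second by $1/s$. This is a diagonal scaling of the rows and columns. The new matrix has rank four, fits the data and is unchanged by the Cadzow step. Hence bipartite graphs must be excluded. We will see that the same ambiguity can also occur inside many parts of a non-bipartite graph.

The EDM cone removes this ambiguity but leaves another. As noted in [1], points on a sphere also give rank four, so a flat array might be mistaken for a curved one. Consider a wheel on nine microphones, with eight spokes and eight rim distances measured. These 16 distances determine a generic array among planar arrays. Theorem 4 shows that for some generic placements they also fit on a sphere, and that any seventeenth distance excludes this.

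## 3. Problem Formulation

### 3.1. Distance Matrix

Let $V=\{1,\dots,N\}$, let $x_i\in\mathbb R^\zeta$ with $\zeta\ge1$, and put $M_{ij}=\|x_i-x_j\|^2$. The measured pairs form a simple graph $G=(V,E)$. Diagonal entries are not counted as measurements. The array is *generic* if its coordinates are algebraically independent over $\mathbb Q$. This holds almost surely when the positions have a joint density.

Put $\eta=\zeta+2$ and equip $\mathbb C^\eta$ with the nondegenerate symmetric bilinear form
$$\langle(a,x,b),(a',x',b')\rangle=ab'+a'b-2x^Tx'.$$
Then
$$M_{ij}=\langle p_i,p_j\rangle,\qquad p_i=(1,x_i,\|x_i\|^2).\tag{1}$$
The vectors $p_i$ lie on the *null cone* $\mathcal N=\{p:\langle p,p\rangle=0\}$, an irreducible quadric. Every complex symmetric matrix with zero diagonal and rank at most $\eta$ is the Gram matrix of $N$ vectors in $\mathcal N$.

### 3.2. Constraint Sets

The three methods correspond to three sets $\mathcal R\supset\mathcal C\supset\mathcal E$ of real $N\times N$ matrices:

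- $\mathcal R$ consists of the matrices of rank at most $\eta$.
- $\mathcal C$ consists of the symmetric nonnegative members of $\mathcal R$ with zero diagonal.
- $\mathcal E$ consists of the members of $\mathcal R$ in the EDM cone.

By Gower's theorem [8], the squared distance matrix of points of affine dimension $d\ge1$ has rank $d+1$ if the points lie on a sphere, and rank $d+2$ otherwise. Thus $\mathcal E$ represents the arrays in $\mathbb R^\zeta$ together with the arrays on spheres of any radius in $\mathbb R^{\zeta+1}$.

The implementation in [1] computes its cone projection by fitting $\zeta$ coordinates per microphone, which excludes the spheres. Theorem 1 shows that this makes no difference to the threshold when $\zeta\ge2$.

### 3.3. Objective

A *completion* is a matrix that agrees with $M$ at $(i,j)$ and $(j,i)$ for all $ij\in E$. We call $G$ *$\mathcal A$-determined* if, for every generic array, $M$ is the only completion in $\mathcal A$. When $\mathcal A$ represents only the arrays in $\mathbb R^\zeta$, this property is global rigidity.

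A graph is *$k$-connected* if it has more than $k$ vertices and remains connected after the removal of fewer than $k$. The *threshold* $k(\mathcal A)$ is the least $k$ such that every $k$-connected non-bipartite graph is $\mathcal A$-determined.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $\eta=\zeta+2$ | rank bound |
| $\nu=\eta-1$ | dimension of $\mathcal N$ |
| $O(\eta)$ | complex orthogonal group of the form |
| $\gamma=\eta(\eta-1)/2$ | dimension of $O(\eta)$ |
| $\operatorname{td}(z/K)$ | transcendence degree of $K(z)$ over $K$ |
| $s^+$ | $\max\{s,0\}$ |

## 4. Comparison of Two Completions

### 4.1. Counting Parameters

For a tuple $z$ and a subfield $K\subset\mathbb C$, we call $\operatorname{td}(z/K)$ the *cost* of $z$ given $K$. We use three standard properties.

1. The cost does not increase when $K$ grows, and is unchanged by algebraic extensions of $K$.
2. If tuples are adjoined one at a time, their costs add up to a total that does not depend on the order.
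3. If $z$ lies on a variety defined over $K$, its cost is at most the dimension. If the variety is irreducible and equality holds, every polynomial over $K$ that vanishes at $z$ vanishes on the variety.

We will reveal the true solution and a competing solution together, one microphone at a time, in random order. If the solutions are essentially different, the expected total cost will be too small for a generic array.

### 4.2. Generic Pairs

Call $p\in\mathcal N^V$ *generic* if $\operatorname{td}(p/\mathbb Q)=\nu N$. Any $\eta$ of its vectors are then independent, and $\langle p_i,p_j\rangle\ne0$ for $i\ne j$.

We call $(p,p')$ a *generic pair* if both configurations are generic, no $p'_i$ is algebraic over $\mathbb Q(p)$, and
$$\langle p'_i,p'_j\rangle=\langle p_i,p_j\rangle\qquad(ij\in E).\tag{2}$$

**Lemma 1.** *Let $p$ be generic, and let $Z$ be an irreducible component of the set of solutions $p'\in\mathcal N^V$ of (2). If $p'$ is a generic point of $Z$ over the algebraic closure of $\mathbb Q(p)$, then $(p,p')$ is a generic pair.*

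*Proof.* Let $K$ be generated by the right-hand sides of (2), and let $r$ be its transcendence degree over $\mathbb Q$. The image of the measurement map has dimension $r$, so $\dim Z\ge\nu N-r$. Since $K\subset\mathbb Q(p')$, we get $\operatorname{td}(p'/\mathbb Q)\ge r+\dim Z\ge\nu N$.

The connected group $SO(\eta)$ preserves $Z$ and fixes no nonzero vector. Hence no $p'_i$ is constant on $Z$. ∎

### 4.3. Blocks

Fix a generic pair. For $\theta=(A,t)\in O(\eta)\times\mathbb C^*$, define the *block*
$$B(\theta)=\{i\in V:\ p'_i=c_iAp_i\text{ with }c_i\in\{t,t^{-1}\}\}.$$
On a block, the two solutions differ by an orthogonal map and the scaling of Section 2. There are finitely many blocks as subsets of $V$, and we fix one parameter $\theta_B$ for each.

Write $z_v=(p_v,p'_v)$. Given a field $K$, call $u$ *known* if the coordinates of $z_u$ lie in $K$. Define
$$f(j)=(\nu-j)^++\mathbf 1_{\{j=1\text{ or }2\}},\qquad g(j)=\binom{(\eta-j)^+}{2}+\mathbf 1_{\{j\le2\}}.$$
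Both functions vanish exactly when $j\ge j_0:=\max\{3,\nu\}$.

**Lemma 2.**

*(a) Two blocks coincide if they share $\eta$ vertices. They also coincide if they share one vertex and their orthogonal maps agree up to sign.*

*(b) If $j$ vertices of $B$ are known, then $\operatorname{td}(\theta_B/K)\le g(j)$.*

*Proof.* (a) Let the parameters be $(A,t)$ and $(A',t')$. For each common vertex $i$, the vector $p_i$ is an eigenvector of $A^{-1}A'$. Since $\langle p_i,p_l\rangle\ne0$, the eigenvalues satisfy $\mu_i\mu_l=1$ for distinct common vertices. With $\eta\ge3$ common vertices, the eigenvalues are all $1$ or all $-1$, so $A'=\pm A$.

Replacing $(A',t')$ by $(-A',-t')$ does not change its block, so we may assume $A'=A$. A common vertex then gives $t'=t^{\pm1}$.

(b) Among three vertices of $B$, two have $c_i=c_l$. Then $c_i^2=\langle p'_i,p'_l\rangle/\langle p_i,p_l\rangle$. So $t$ is algebraic over $K$ when $j\ge3$, and otherwise costs at most one.

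Given $t$, the map $A$ is known on the span $P$ of the known vectors $p_i$, $i\in B$. The subgroup fixing $P$ pointwise has Lie algebra $\bigwedge^2P^\perp$, of dimension $\binom{(\eta-j)^+}{2}$. ∎

The *excess* of a vertex $v$ is $e_v=\operatorname{td}(z_v/K)-\nu$.

**Lemma 3.**

*(a) If $j$ neighbours of $v$ in $G$ are known, then $e_v\le(\nu-j)^+$.*

*(b) If $j$ other vertices of a block containing $v$ are known, then $e_v\le f(j)$.*

*Moreover, $e_v\le-1$ in each of the following cases.*

*(c) A set $S$ of at least $\eta$ neighbours of $v$ is known, and $S\cup\{v\}$ lies in no block.*

*(d) The vertex $v$ lies in a block $B$ with $\theta_B$ algebraic over $K$, and has a known neighbour outside $B$.*

*(e) The vertex $v$ lies in two distinct blocks whose parameters are algebraic over $K$.*

*Proof.* We may take $K$ algebraically closed.

(a) Assume $j\le\nu$, discarding neighbours if necessary. The vector $p_v$ costs at most $\nu$. Given $p_v$, equations (2) confine $p'_v$ to the affine space $p'_v+P^\perp$, where $P$ is spanned by the $j$ known vectors $p'_u$.

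If this space lay in $\mathcal N$, then $p'_v$ would be orthogonal to $P^\perp$, and hence would belong to $P$. That is impossible because $p'$ is generic. The intersection with $\mathcal N$ therefore has dimension at most $\eta-j-1=\nu-j$.

(b) Once $t$ is known, apply the argument of (a) to the equations $\langle p'_v,p'_u\rangle=c_vc_u\langle p_v,p_u\rangle$. The number $t$ is not needed when $j=0$, and costs nothing when $j\ge3$.

(c) The equations for $\eta$ members of $S$ give $p'_v=Lp_v$, with $L$ invertible and defined over $K$. If $e_v\ge0$, then $p_v$ costs $\nu$. Therefore, for all $y\in\mathcal N$,
$$\langle Ly,Ly\rangle=0,\qquad\langle Ly,p'_u\rangle=\langle y,p_u\rangle\quad(u\in S).$$
The first identity gives $L=tA$ with $A\in O(\eta)$. The second gives $p'_u=t^{-1}Ap_u$. Thus $S\cup\{v\}$ lies in a block, a contradiction.

(d) Here $p'_v=c_vAp_v$, with $c_v$ and $A$ defined over $K$. If $p_v$ cost $\nu$, the argument of (c) would give $p'_u=c_v^{-1}Ap_u$ for the known neighbour $u$. This would put $u$ in $B$.

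(e) The vector $p_v$ is an eigenvector of $A^{-1}A'$, which is not scalar by Lemma 2(a). It therefore lies in a hyperplane defined over $K$, and costs at most $\nu-1$. It also determines $p'_v$. ∎

## 5. Theoretical Guarantees for Microphone Calibration

**Theorem 1.** *For every $\zeta\ge1$,*
$$k(\mathcal R)=\infty,\qquad k(\mathcal C)=(\zeta+1)(\zeta+2)+2,\qquad k(\mathcal E)=\max\{3,\zeta(\zeta+1)\}.$$

**Table 2.** The thresholds in the physical dimensions.

| Array | Rank only | Cadzow | EDM cone |
|---|---|---|---|
| line | $\infty$ | 8 | 3 |
| plane | $\infty$ | 14 | 6 |
| space | $\infty$ | 22 | 12 |

### 5.1. Proof of Theorem 1

We first derive the upper bounds from Theorems 2 and 3, and then construct graphs that give the lower bounds.

**Theorem 2.** *Let the array be generic and let $G$ be $(2\gamma+2)$-connected. Let $M'$ be a complex symmetric completion with zero diagonal and rank at most $\eta$.*

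*If $G$ is not bipartite, then $M'=M$. If $G$ has bipartition $(V_1,V_2)$, then $M'$ is obtained from $M$ by multiplying the entries within $V_1$ by some $s\ne0$, and those within $V_2$ by $1/s$.*

The proof is given in Appendix 1. It does not use nonnegativity.

**Theorem 3.** *If the array is generic and $G$ has minimum degree at least $\gamma$, then no array on a sphere in $\mathbb R^{\zeta+1}$ has the measured distances.*

The proof is given in Appendix 2.

**Upper bounds.** Theorem 2 gives $k(\mathcal C)\le2\gamma+2=(\zeta+1)(\zeta+2)+2$.

Villányi's theorem [5] states that every $\zeta(\zeta+1)$-connected graph is globally rigid in $\mathbb R^\zeta$. This excludes the competitors in $\mathcal E$ that lie in $\mathbb R^\zeta$. Since $\max\{3,\zeta(\zeta+1)\}\ge\gamma$, Theorem 3 excludes the spherical ones.

**Lower bound for $\mathcal R$.** Take $K_{n,n}$ with sides $V_1\ni1,2,3$ and $V_2$, and add the edge $12$. This graph is $n$-connected and not bipartite.

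With $p$ as in (1), choose a real self-adjoint $S$ such that $\langle p_1,Sp_2\rangle=0\ne\langle p_1,Sp_3\rangle$. Put $L=I+\varepsilon S$ for small $\varepsilon>0$. Define $(a_i,b_i)=(Lp_i,p_i)$ on $V_1$ and $(a_i,b_i)=(p_i,L^{-1}p_i)$ on $V_2$. The matrix $M'_{ij}=\langle a_i,b_j\rangle$ is a completion of rank at most $\eta$, and $M'_{13}\ne M_{13}$. It is symmetric, so enforcing symmetry alone would not help.

**Lower bound for $\mathcal C$.** We adapt the construction of Lovász and Yemini [3]. Let $m=2\gamma+1$. Replace each vertex of $K_{m+1}$ by a copy of $K_{m,m}$, and attach its $m$ edges, now called links, to distinct vertices on one side of that copy.

Removing fewer than $m$ vertices leaves every copy connected and destroys fewer than $m$ links. Since $K_{m+1}$ is $m$-edge-connected, the new graph is $m$-connected. A triangle of $K_{m+1}$ gives a cycle of length nine.

On each copy, consider the real velocities $\dot p_i=(S\pm\sigma I)p_i$, where $S$ is skew-adjoint and the sign depends on the side. They are tangent to $\mathcal N$, preserve the measurements within the copy to first order, and form a space of dimension $\gamma+1$. Each link imposes one linear condition. The differential of the measurement map thus has a kernel of dimension at least
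$$(m+1)(\gamma+1)-\frac{m(m+1)}2=\gamma+1.$$

Rescaling the vectors $p_i$ does not change the rank of this differential, and a generic rescaling of (1) is generic in $\mathcal N^V$. The rank is therefore maximal at $p$, and constant nearby. The real solutions of (2) near $p$ form a manifold of dimension at least $\gamma+1$.

The solutions with Gram matrix $M$ form an orthogonal orbit, of dimension $\gamma$. Hence there are other completions arbitrarily close to $M$. Their off-diagonal entries are positive, so they lie in $\mathcal C$.

**Lower bound for $\mathcal E$.** For $\zeta\ge2$ we use the original construction of [3]. Let $m=\zeta(\zeta+1)-1$, and replace each vertex of $K_{m,m}$ by $K_m$, attaching links to distinct vertices. The graph is $m$-connected and contains triangles.

Each copy has $(m+1)/2$ independent infinitesimal rigid motions. After the $m^2$ links are imposed, at least $m$ motions remain, of which only $(m+1)/2$ are trivial. The same constant-rank argument gives a non-congruent array with the same measurements.

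For $\zeta=1$, take a 5-cycle whose leftmost and rightmost microphones are not adjacent. Every edge is shorter than the sum of the others, so these lengths are the sides of a convex polygon inscribed in a circle. This gives a second completion in $\mathcal E$ for a 2-connected graph. ∎

### 5.2. Exact Condition for Planar Arrays

For the table-top setting of [1], the $\mathcal E$-determined graphs can be described completely.

**Theorem 4.** *Let $\zeta=2$ and $N\ge5$. Then $G$ is $\mathcal E$-determined if and only if it is globally rigid in the plane and $|E|\ge2N-1$.*

The proof is given in Appendix 3. By [4], global rigidity here means that $G$ is 3-connected and remains rigid after the removal of any one edge. This can be tested in polynomial time, and it implies $|E|\ge2N-2$. Relaxing planarity to rank four within the EDM cone therefore requires at most one additional measurement.

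## 6. Related Methods

### 6.1. Random Orderings

Villányi [5] orders the vertices randomly to bound the rank of a rigidity matrix, and then passes to global rigidity by a separate argument. The method is developed further in [9]. The removal of simplicial vertices in Appendix 1, and the estimate there for free vertices, follow his proof. The idea behind Lemmas 3(c) and 4, that a generic vertex forces an identity among its neighbours, appears in [10, 11].

Our argument applies the random order to the transcendence degree of two solutions at once. This gives global uniqueness directly, over $\mathbb C$. It also has to account for overlapping blocks, each carrying a scaling parameter that has no Euclidean counterpart.

### 6.2. Rigidity on Quadrics

Gortler and Thurston [12] showed that generic global rigidity over $\mathbb R$ and over $\mathbb C$ are equivalent. Regarding $\mathcal N$ as a sphere of radius zero and dimension $\nu$, one might therefore expect the threshold $\nu(\nu+1)=2\gamma$. Theorem 1 shows that this is wrong, because radius zero is not generic.

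The scaling in Section 2 is a form of the motion of bipartite frameworks on a quadric found by Bolker and Roth [13]. The recent characterization of generic rigidity in $\mathbb R^3$ [14] does not apply to these special positions. Spheres of variable radius were studied at the infinitesimal level by Nixon et al. [15].

### 6.3. Discrete Conformal Geometry

Multiplying each length by factors attached to its endpoints is Luo's discrete conformal equivalence [16]. Lam and Pinkall [17] related its infinitesimal version to the flexibility of inscribed triangulated surfaces. Pinkall and Springborn [18] proved a Liouville theorem for locally Delaunay complexes in dimension at least three. Theorem 2 gives a statement of that kind for generic points on any sufficiently connected graph, including in dimensions one and two.

## 7. Analysis of Calibration Scenarios

### 7.1. Limited Range

Place $N$ microphones independently and uniformly on a disc of radius $a$, and measure all distances below $d_{\max}$. For fixed $k$, the least range giving a $k$-connected graph is almost surely $(1+o(1))a\sqrt{\log N/N}$ [19, Chapter 13]. A vertex with six neighbours has two that subtend at most $60^\circ$, so it lies in a triangle.

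Thus, for any fixed $\varepsilon>0$, the Cadzow constraints determine $M$ with probability tending to one once
$$d_{\max}\ge(1+\varepsilon)\,a\sqrt{\log N/N}.$$
At this range only a fraction of order $\log N/N$ of the distances is measured.

### 7.2. Measurement Noise

Let $G$ be $(2\gamma+2)$-connected and not bipartite, let the array be generic, and fix $b\ge\max M_{ij}$. Write $\mathcal P_E$ for restriction to the measured entries. There is a constant $C$, depending on these data, such that
$$\|\hat M-M\|_F\le C\,\|\mathcal P_E(\hat M-M)\|_F\tag{3}$$
for every $\hat M\in\mathcal C$ with entries at most $b$.

Indeed, members of $\mathcal C$ near $M$ are Gram matrices of real null vectors near (1). The measurement map has constant rank there, and its kernel has dimension $\gamma$ by Theorem 2. Its local fibres are therefore pieces of orthogonal orbits, so the full Gram matrix is a smooth function of the measured entries. This proves (3) near $M$. Compactness and uniqueness prove it elsewhere.

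A least-squares fit over this set consequently has error at most $2C$ times the norm of the noise.

### 7.3. Unknown Gains

Suppose the measurements are $h_ih_jM_{ij}$, with unknown gains $h_i>0$. If another array and other gains reproduce them, then $h'_ih'_jM'_{ij}/(h_ih_j)$ is a completion of $M$ in $\mathcal C$. For a generic array on any $(2\gamma+2)$-connected graph, Theorem 2 shows that all cross-ratios $M_{ij}M_{lm}/(M_{il}M_{jm})$ are determined.

## 8. Conclusions

The Cadzow projection makes high connectivity sufficient for unique completion of non-bipartite patterns, which it is not under the rank constraint alone. Its threshold is that of Euclidean localization in one more dimension, plus two. The EDM cone lowers the threshold to the Euclidean value whenever $\zeta\ge2$.

Three questions remain open here. They are the threshold for a zero diagonal without symmetry, the analogue of Theorem 4 for $\zeta\ge3$, and an explicit bound on the constant in (3).

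## Appendix 1. Proof of Theorem 2

Put $k=2\gamma+2$.

**Reduction to blocks.** Multiply the vectors (1) by numbers $\lambda_i$ that are algebraically independent over $\mathbb Q(x)$. Multiply $M_{ij}$ and $M'_{ij}$ by $\lambda_i\lambda_j$. Now $M$ is the Gram matrix of a generic $p\in\mathcal N^V$, and $M'$ is the Gram matrix of a solution of (2).

The matrices allowed by the conclusion form a point or a hyperbola. In either case they form a Zariski closed set defined over $\mathbb Q(p)$. By Lemma 1, it suffices to treat a generic pair $(p,p')$.

We show that $V$ is a block. This gives $M'_{ij}=c_ic_jM_{ij}$ for all pairs, with $c_ic_j=1$ on $E$. The numbers $c_i$ then alternate between $c_1$ and $1/c_1$ along every path, and an odd cycle forces $c_1^2=1$. Both conclusions follow.

For $U\subset V$, call a block $B$ *large* if $|B\cap U|\ge k$. Let $G_U$ be the induced graph $G[U]$ with a clique added on $B\cap U$ for every large block. We prove the following by induction on $|U|$, and apply it to $U=V$.

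**Claim.** *If $G_U$ is $k$-connected, then $U$ lies in a block.*

**Removing a vertex.** Suppose some $v\in U$ and all its neighbours in $G_U$ lie in one block $B$. Then $|B\cap U|\ge k+1$, so these neighbours form a clique. If $U\subset B$, we are done. Otherwise $|U|\ge k+2$, and $G_U-v$ is $k$-connected because paths through $v$ can be shortened to avoid it.

Every large block containing $v$ meets $U$ inside $B$, and $B$ is still large for $U\setminus\{v\}$. Hence $G_U-v$ is a subgraph of $G_{U\setminus\{v\}}$. By induction, $U\setminus\{v\}$ lies in a block. That block shares at least $k\ge\eta$ vertices with $B$, so it equals $B$. The claim follows in this case.

Suppose now that no such vertex exists. We will show that
$$\operatorname{td}\big((z_v)_{v\in U}/\mathbb Q\big)\le\nu|U|.\tag{4}$$
This is a contradiction. The vectors $p_v$, $v\in U$, already cost $\nu|U|$, and no $p'_v$ is algebraic over them.

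Call a vertex of $U$ *free*, *private* or *shared* if it lies in zero, exactly one, or at least two large blocks, respectively. Choose a uniformly random order of $U$. Starting from $\mathbb Q$, adjoin:

1. the tuples $z_v$ of the shared vertices, in that order;
2. the parameters of all large blocks;
3. the tuples of the remaining vertices, in that order.

The total cost is independent of the order. To prove (4), it suffices to show that the expected vertex excesses and the parameter costs have a nonpositive sum. Let $n_B$ be the number of shared vertices in a large block $B$.

**Free vertices.** Let $v$ be free. It has $m\ge k$ neighbours in $G_U$, all joined to it in $G$. Call a set $S$ of these neighbours *bad* if $S\cup\{v\}$ lies in a block. The set of all $m$ neighbours is not bad.

We first show that there are at most $\binom{m-1}{j}$ bad sets of size $j$ when $j\ge\eta$. Fix a neighbour $a$. For a bad set $S\ni a$ of size $j$, let $B_S$ be the unique block containing $S\cup\{v\}$. Choose a neighbour $b_S\notin B_S$, and map $S$ to $S-a+b_S$.

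The image avoids $a$. It is not bad, since a block containing it and $v$ would share $j$ vertices with $B_S$. If distinct sets $S,S'$ had the same image, then $|S\cap S'|=j-1$ and $b_S\in S'$. Counting $v$, Lemma 2(a) would give $B_S=B_{S'}$, contradicting $b_S\notin B_S$. The map is therefore injective. So the bad sets are no more numerous than the $j$-sets avoiding $a$, as asserted.

The number $j$ of neighbours preceding $v$ is uniform on $\{0,\dots,m\}$, and they are all known when $v$ is adjoined. Given $j\ge\eta$, they form a set that is not bad with probability at least $j/m$. Lemma 3(a) and (c) give
$$\mathbb E\,e_v\le\frac1{m+1}\left(\sum_{j<\nu}(\nu-j)-\sum_{j=\eta}^m\frac jm\right)=\frac\gamma m-\frac12<0.\tag{5}$$

**Private vertices.** Let $v$ be private, with large block $B$. It has a neighbour in $G_U$ outside $B$, and the joining edge must belong to $G$. That neighbour is known with probability at least $1/2$. Since $\theta_B$ has been adjoined, $e_v\le0$ always. Lemma 3(d) gives $\mathbb E\,e_v\le-1/2$.

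The block $B$ has at least $(k-n_B)^+$ private vertices. Their total contribution is at most
$$-\tfrac12(k-n_B)^+.\tag{6}$$

**Shared vertices.** Put $\tilde f(j)=f(j)$ for $j<j_0$ and $\tilde f(j)=-1$ for $j\ge j_0$. Let $F_n=\sum_{j=0}^{n-1}\tilde f(j)$.

For each shared vertex $v$, fix two large blocks $B,B'$ containing it. Suppose $j$ shared vertices of $B$ and $j'$ of $B'$ precede $v$. Then
$$e_v\le\tfrac12\big(\tilde f(j)+\tilde f(j')\big).$$
If both indices are below $j_0$, this follows by averaging Lemma 3(b). If exactly one is, Lemma 3(b) gives $e_v\le0$, and the right-hand side is nonnegative. If neither is, Lemmas 2(b) and 3(e) give $e_v\le-1$.

The index $j$ is uniform on $\{0,\dots,n_B-1\}$, so $\mathbb E\tilde f(j)=F_{n_B}/n_B$. At most $n_B$ vertices choose $B$. The shared vertices therefore contribute at most $\frac12\sum_BF_{n_B}^+$. By Lemma 2(b), the parameters then cost at most $\sum_Bg(n_B)$.

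**Summation.** In view of (5) and (6), it remains to check that
$$F_n^++2g(n)\le(k-n)^+\qquad(n\ge0).\tag{7}$$
For $n\ge j_0$, we have $g(n)=0$ and $F_n=\gamma+2-(n-j_0)$. This is at most $k-n$, because $j_0\le\gamma$.

For $n<j_0$, we have $F_n\ge0$ and $n\le\nu$. Put $s_n=\sum_{j<n}(\nu-j)=\gamma-\binom{\eta-n}{2}$. Direct substitution gives
$$k-n-F_n-2g(n)=\begin{cases}0,&n=0,\\ \nu-1,&n=1,\\ 2\nu-4,&n=2,\\ s_n-n,&3\le n<j_0.\end{cases}$$
All these values are nonnegative, since $\nu\ge2$ and $s_n\ge n$. This proves (7), hence (4), and completes the proof. ∎

## Appendix 2. Proof of Theorem 3

Suppose $q_i\in\mathbb R^{\zeta+1}$ satisfy $\|q_i\|=R>0$ and $\|q_i-q_j\|=\|x_i-x_j\|$ for all $ij\in E$.

**Lemma 4.** *Let $K\subset\mathbb R$ contain $R$ and the coordinates of $(x_u,q_u)$ for $j$ neighbours $u$ of $v$. Then*
$$\operatorname{td}\big((x_v,q_v)/K\big)\le2\zeta-\min\{j,\zeta+1\}.$$

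*Proof.* The point $q_v$ costs at most $\zeta$. Given $q_v$, the point $x_v$ lies on $j$ spheres with real, affinely independent centres. For $j\le\zeta$ it therefore costs at most $\zeta-j$.

With $\zeta+1$ known neighbours, subtracting their equations gives $x_v=\alpha(q_v)$ for an affine map $\alpha$ defined over $K$. If $q_v$ cost $\zeta$, we would have
$$\|\alpha(y)-x_u\|=\|y-q_u\|$$
for these neighbours $u$ and every $y$ on the sphere. Taking $y=q_u$ gives $\alpha(q_u)=x_u$. Hence $y$ and the points $q_u$ are congruent to $\zeta+2$ points of $\mathbb R^\zeta$, with the $q_u$ affinely independent. The whole sphere would lie in their affine hull, which is a hyperplane. This is impossible. ∎

Rotate the sphere so that $q_1$ is not algebraic over $\mathbb Q(x,R)$. Then $(x,q,R)$ costs at least $\zeta N+1$ over $\mathbb Q$. So $(x,q)$ costs at least $\zeta N$ over $\mathbb Q(R)$.

Now adjoin the pairs $(x_v,q_v)$ to $\mathbb Q(R)$ in random order. By Lemma 4, a vertex of degree $m\ge\gamma$ has expected cost at most
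$$\zeta-1+\frac1{m+1}\sum_{j=0}^{\zeta}(\zeta+1-j)=\zeta-1+\frac\gamma{m+1}<\zeta.$$
The total is less than $\zeta N$, a contradiction. ∎

## Appendix 3. Proof of Theorem 4

For an edge set $F$, let $r(F)$ be the rank of the differential of its squared lengths at a generic planar array. This is also the transcendence degree of those lengths. The set is *independent* if $r(F)=|F|$, and a *circuit* is a minimal dependent set. A *stress* is an edge weighting $\omega$ with $\sum_j\omega_{ij}(x_i-x_j)=0$ for all $i$. A circuit carries a unique nonzero stress up to scale.

We use the following standard facts.

- **(F1)** For nonempty $F$, we have $r(F)\le2|V(F)|-3$. Circuits have minimum degree at least three [20].
- **(F2)** If $v$ has degree three in a circuit $C$, then adding the pairs of its neighbours to $C-v$ does not increase the rank. This is the 1-extension lemma [20].
- **(F3)** On a sphere of fixed radius, the squared chord lengths on $F$ form a set of dimension $r(F)$ [21].
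- **(F4)** If $G$ is globally rigid and $N\ge4$, then $r(E-e)=2N-3$ for every edge $e$ [4].

Lift planar points $y_i$ vertically to a sphere of radius $\kappa^{-1/2}$ tangent to the plane at the origin. Their squared chord lengths are analytic in $\kappa$ near zero, and equal
$$\|y_i-y_j\|^2+\frac\kappa4\big(\|y_i\|^2-\|y_j\|^2\big)^2+O(\kappa^2).\tag{8}$$
Accordingly, define $Q(\omega)=\sum_{ij}\omega_{ij}(\|x_i\|^2-\|x_j\|^2)^2$.

**Step 1: the stress of every circuit has $Q(\omega)\ne0$.** By (F1), a circuit $C$ has a vertex $v$ of degree three. Let $a,b,c$ be its neighbours, and let $\beta_a,\beta_b,\beta_c$ be the barycentric coordinates of $x_v$ in their triangle. The complete graph on these four vertices has the stress $\omega^0_{vu}=\beta_u$, $\omega^0_{uw}=-\beta_u\beta_w$.

For each pair $uw\notin C$ of neighbours, (F2) gives a stress $\omega^{uw}$ on $(C-v)+uw$ with weight one on $uw$. It does not depend on $x_v$. The stress of $C$ is $\omega=\omega^0+\sum_{uw\notin C}\beta_u\beta_w\omega^{uw}$, and
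$$Q(\omega)=\Big(\|x_v\|^2-\sum_u\beta_u\|x_u\|^2\Big)^2+\sum_{uw\notin C}\beta_u\beta_wQ(\omega^{uw}).$$
The first term has degree four in $x_v$, and the others have degree at most two. Genericity gives $Q(\omega)\ne0$.

It follows that (8), restricted to $C$, has surjective differential in $(y,\kappa)$ at $(x,0)$. Thus the spherical squared lengths on a circuit, with the radius free, fill an open subset of $\mathbb R^C$.

**Step 2: sufficiency.** Let $G$ be globally rigid with $|E|\ge2N-1$. We must exclude a spherical array $q$, of radius $R$, with the measured lengths.

Choose a minimal $H\subset E$ with $|H|-r(H)=2$. Every edge of $H$ lies in a circuit of $H$, so (F1) gives a vertex $v$ of degree three. Every such circuit through $v$ uses all three of its edges. Hence $F=H-v$ satisfies $|F|-r(F)=1$, and contains a circuit $C$. Let $F^+$ be $F$ together with the pairs of neighbours of $v$ in $H$. By (F2), $r(F^+)=r(F)$.

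Let $\xi$ consist of $R^2$ and the squared chord lengths of $q$ on $F^+$. By (F3), the closure of the set of all such tuples is an irreducible variety over $\mathbb Q$ of dimension $r(F)+1$. If $\xi$ were a generic point of it, its coordinates on $C$ would be algebraically independent by Step 1. They are not, because they are planar squared lengths.

Thus $\operatorname{td}(\xi/\mathbb Q)\le r(F)$. Its coordinates on $F$ already cost $r(F)$, so $\xi$ is algebraic over $K=\mathbb Q(x_i:i\ne v)$. After a rotation, the three neighbours of $v$ on the sphere have coordinates algebraic over $K$. Lemma 4 gives $\operatorname{td}(x_v/K)\le1$, contradicting genericity.

**Step 3: necessity.** Global rigidity is necessary by definition. By (F4), the only remaining case is a circuit $G$ with $2N-2$ edges.

Let $v$ have degree three, with neighbours $a,b,c$. Since $G\ne K_4$, we may assume $ab\notin E$. Fix generic positions for the vertices other than $v$. The edges of $G-v$ are independent. The implicit function theorem applied to (8) therefore gives, for small $\kappa>0$, spherical arrays with the same lengths on $G-v$.

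Their squared chord lengths $T_{ab},T_{bc},T_{ca}$ are analytic in $\kappa$ at zero. Differentiating (8) along this family and pairing with $\omega^{ab}$ gives
$$\dot T_{ab}(0)=\tfrac14Q(\omega^{ab})\ne0,$$
by Step 1.

For a proposed planar position $y$ of $v$, let $\Lambda(y,\kappa)$ be the symmetric $4\times4$ matrix with zero diagonal formed from the $T_{uw}(\kappa)$ and the $\|y-x_u\|^2$. Put
$$\Delta(y,\kappa)=\det\Big(\mathbf 1\mathbf 1^T-\frac\kappa2\Lambda\Big)=\Big(\frac\kappa2\Big)^3\left[\det\begin{pmatrix}0&\mathbf 1^T\\ \mathbf 1&\Lambda\end{pmatrix}+\frac\kappa2\det\Lambda\right].$$
For small $\kappa>0$, the block of $\mathbf 1\mathbf 1^T-\frac\kappa2\Lambda$ on $a,b,c$ is positive definite. It is the Gram matrix of their unit radius vectors. Hence $v$ can be placed on the sphere at the required distances whenever $\Delta=0$.

At $\kappa=0$, the bordered matrix has corank one. Its kernel vector has entries $(-1,\beta_a,\beta_b,\beta_c)$ on $v,a,b,c$, where $\beta$ now refers to $y$. Differentiating its determinant, and using (1) for $\det\Lambda$, gives $\Delta=\kappa^4(\psi(y)+O(\kappa))$ with
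$$\psi(y)=C_1\sum_{uw}\beta_u\beta_w\dot T_{uw}(0)+C_2\det(p_y,p_a,p_b,p_c)^2.$$
Here $p_y=(1,y,\|y\|^2)$, the constants do not depend on $y$, and $C_1\ne0$. At $y=x_a$ we have $\psi=0$ and $\partial\psi/\partial\beta_b=C_1\dot T_{ab}(0)\ne0$. So the open set $\{\psi>0\}$ comes arbitrarily close to $x_a$.

Fix a small $\kappa_1>0$ with $T_{ab}(\kappa_1)\ne T_{ab}(0)$. Then $\Delta(x_a,\kappa_1)<0$. Otherwise the matrix would be positive semidefinite, and so would be a Gram matrix of unit vectors in which those of $v$ and $a$ coincide. That would force $T_{ab}(\kappa_1)=\|x_a-x_b\|^2=T_{ab}(0)$.

Choose $y$ near $x_a$ so that the whole array is generic, $\psi(y)>0$ and $\Delta(y,\kappa_1)<0$. Then $\Delta(y,\kappa)$ is positive for sufficiently small $\kappa>0$, and vanishes for some $\kappa\in(0,\kappa_1)$. This gives a spherical completion. It differs from $M$, because a generic planar array of at least four points is not concyclic. ∎

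## References

[1] M. J. Taghizadeh, R. Parhizkar, P. N. Garner, H. Bourlard, A. Asaei, Ad hoc microphone array calibration: Euclidean distance matrix completion algorithm and theoretical guarantees, *Signal Processing* 107 (2015). arXiv:1409.0203.

[2] P. Drineas, A. Javed, M. Magdon-Ismail, G. Pandurangan, R. Virrankoski, A. Savvides, Distance matrix reconstruction from incomplete distance information for sensor network localization, *IEEE SECON* (2006).

[3] L. Lovász, Y. Yemini, On generic rigidity in the plane, *SIAM J. Algebraic Discrete Methods* 3 (1982).

[4] B. Jackson, T. Jordán, Connected rigidity matroids and unique realizations of graphs, *J. Combin. Theory Ser. B* 94 (2005).

[5] S. Villányi, Every $d(d+1)$-connected graph is globally rigid in $\mathbb R^d$, *J. Combin. Theory Ser. B* (2025).

[6] A. Singer, M. Cucuringu, Uniqueness of low-rank matrix completion by rigidity theory, *SIAM J. Matrix Anal. Appl.* 31 (2010).

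[7] D. Garamvölgyi, B. Jackson, T. Jordán, S. Villányi, Sufficient conditions for bipartite rigidity, symmetric completability and hyperconnectivity of graphs, preprint (2025).

[8] J. C. Gower, Properties of Euclidean and non-Euclidean distance matrices, *Linear Algebra Appl.* 67 (1985).

[9] B. Jackson, T. Jordán, S. Villányi, Rank contributions of vertices in rigidity matroids of clique covered graphs, arXiv:2607.26266.

[10] B. Jackson, T. Jordán, Z. Szabadka, Globally linked pairs of vertices in equivalent realizations of graphs, *Discrete Comput. Geom.* 35 (2006).

[11] S. Tanigawa, Sufficient conditions for the global rigidity of graphs, *J. Combin. Theory Ser. B* 113 (2015).

[12] S. J. Gortler, D. P. Thurston, Generic global rigidity in complex and pseudo-Euclidean spaces, in *Rigidity and Symmetry*, Springer (2014).

[13] E. D. Bolker, B. Roth, When is a bipartite graph a rigid framework?, *Pacific J. Math.* 90 (1980).

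[14] A proof of Graver's maximality conjecture, arXiv:2612.32313.

[15] A. Nixon, B. Schulze, S. Tanigawa, W. Whiteley, Rigidity of frameworks on expanding spheres, arXiv:1501.01391.

[16] F. Luo, Combinatorial Yamabe flow on surfaces, *Commun. Contemp. Math.* 6 (2004).

[17] W. Y. Lam, U. Pinkall, Isothermic triangulated surfaces, *Math. Ann.* 368 (2017).

[18] U. Pinkall, B. Springborn, A discrete version of Liouville's theorem on conformal maps, arXiv:1911.00966.

[19] M. Penrose, *Random Geometric Graphs*, Oxford University Press (2003).

[20] J. Graver, B. Servatius, H. Servatius, *Combinatorial Rigidity*, American Mathematical Society (1993).

[21] W. Whiteley, Cones, infinity and one-story buildings, *Structural Topology* 8 (1983).
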